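\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Convergence Proof for\\ Kernel Semi-Implicit Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel semi-implicit variational inference (KSIVI) fits a hierarchical variational family by running stochastic gradient descent on a squared kernel Stein discrepancy.
Cheng et al.\ (2024) bounded the number of steps needed to reach an approximate stationary point.
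Their proof estimates the Hessian of the objective term by term and then makes a second calculation for the gradient variance.
We replace both calculations by one pointwise inequality.
The sampled loss is a product of three factors, and with the right normalization each differentiation of any factor costs the same multiplier.
The product therefore never has to be expanded, and a single expectation controls both smoothness and variance.
This proves the convergence theorem under the original assumptions, for both gradient estimators, with dependence on every parameter at least as good as the published one.
The argument also avoids a term that is missing from the published variance bound.
\end{abstract}

\section{Introduction}

Semi-implicit variational inference (SIVI) approximates a posterior by a mixture of simple conditional distributions whose parameters are produced by a neural network \citep{yin2018}.
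Such mixtures are easy to sample, but their densities cannot be evaluated.
\citet{yu2023} train them through a minimax score matching problem.
\citet{cheng2024} solve the inner problem in a reproducing kernel Hilbert space (RKHS) and obtain KSIVI, which minimizes a squared kernel Stein discrepancy (KSD) by stochastic gradient descent (SGD).

The main guarantee for KSIVI is an iteration bound for finding an $\varepsilon$-stationary point, explicit in the dimensions and regularity constants \citep[Theorem 4.8]{cheng2024}.
The descent argument is standard, and the work lies in verifying its two hypotheses.
For smoothness, the original proof splits the Hessian into three groups, splits the third into four products, and estimates the expectations separately.
For the variance, it starts again from a decomposition of the gradient.
The two calculations take twenty-four displayed formulas.

In this paper, we show that neither decomposition is needed.
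The loss of one pair of samples has the form $h=\kappa\langle f,f'\rangle$, where $\kappa$ is a kernel value and $f,f'$ are score residuals.
We find one random multiplier $b$ such that, for $j\le2$, the $j$th derivative of each factor is at most a fixed amplitude times $b^j$.
The $j$th derivative of $h$ then consists of $3^j$ terms with a common bound.
In particular, $\|\nabla^2h\|$ and $\|\nabla h\|^2$ carry the same weight $b^2$, and one use of the Cauchy--Schwarz inequality bounds both expectations.

Using a common multiplier loses nothing in the final rate, because the variance enters the iteration count only through its product with the smoothness constant.
We recover the published count and can even delete one of its terms.
The proof is self-contained and invokes no lemma of the original paper.

\section{Background}

\paragraph{Notations}
We write $\|\cdot\|$ for Euclidean norms and the operator norms they induce, and $\|\cdot\|_\infty$ for the maximum norm.
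Products $\odot$, quotients and powers of vectors are taken coordinatewise.
For a random vector $Y$, put $\|Y\|_{L^4}=(\E\|Y\|^4)^{1/4}$ and $\Var(Y)=\E\|Y-\E Y\|^2$.
The score of a density $q$ is $s_q=\nabla\log q$.
A prime always marks an independent copy.
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\log d$ is read as $1\vee\log d$.

\subsection{Semi-Implicit Variational Inference}
Let $p$ be the target density on $\R^d$ and let $\phi\in\R^m$ be the variational parameter.
Draw $z\sim q(z)$ in $\R^{d_z}$ and, independently, $\xi\sim\mathcal N(0,I_d)$.
The variational distribution $q_\phi$ is the law of
\begin{equation}
x=\mu(z;\phi)+\sigma(z;\phi)\odot\xi .
\end{equation}
The law of the noise $u=(z,\xi)$ does not involve $\phi$, and the conditional score of $x$ given $z$ is $-\xi/\sigma$.

\subsection{Kernel Stein Discrepancy}
Let $k$ be a symmetric positive semi-definite kernel on $\R^d$, and let $\cH$ be the product of $d$ copies of its RKHS.
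The squared KSD \citep{liu2016,chwialkowski2016} between $q_\phi$ and $p$ is
\begin{equation}
\cL(\phi)=\|w_\phi\|_{\cH}^2,\qquad
w_\phi=\E\big[k(\cdot,x)\,(s_p(x)-s_{q_\phi}(x))\big].
\end{equation}

\section{The KSIVI Method}

This section recalls the algorithm of \citet{cheng2024}.

\subsection{Training Objective}
By the reproducing property, the kernelized score matching criterion at $g\in\cH$ is
\[
2\,\E\langle g(x),s_p(x)-s_{q_\phi}(x)\rangle-\|g\|_\cH^2=\cL(\phi)-\|g-w_\phi\|_\cH^2 .
\]
Its maximum is $\cL(\phi)$, attained at $g=w_\phi$, and KSIVI minimizes this value.
To remove the unknown score $s_{q_\phi}$, define
\begin{equation}
f=s_p(x)+\xi/\sigma(z;\phi),\qquad h=h(\phi;u,u')=k(x,x')\,\langle f,f'\rangle .
\end{equation}

\begin{proposition}\label{prop:obj}
Under the assumptions of Section~\ref{sec:theory}, $\cL(\phi)=\E\,h(\phi;u,u')$.
\end{proposition}

This identity is due to \citet{cheng2024} and rests on the denoising device of \citet{vincent2011}.
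Appendix~\ref{app:obj} gives its proof for completeness.

\subsection{Gradient Estimators}
With i.i.d.\ copies of $u$, the two estimators are
\begin{equation}\label{eq:est}
\hat g_{\textrm{vanilla}}=\frac1{N^2}\sum_{i,j=1}^N\nabla_\phi h(\phi;u_{1i},u_{2j}),\qquad
\hat g_{\textrm{u-stat}}=\binom N2^{-1}\sum_{1\le i<j\le N}\nabla_\phi h(\phi;u_i,u_j),
\end{equation}
where the second requires $N\ge2$.
The algorithm iterates $\phi_{t+1}=\phi_t-\eta\hat g_t$, where $\hat g_t$ is either estimator, evaluated at $\phi_t$ on fresh samples.

\section{Theoretical Results}\label{sec:theory}

We work under the four assumptions of \citet{cheng2024}.
Each bound holds for all values of its arguments, including $\phi$.

\begin{assumption}\label{asp:kernel}
The kernel is twice differentiable, and $k$, $\|\nabla_1k\|$, $\|\nabla_{11}k\|$ and $\|\nabla_{12}k\|$ are at most $B^2$, where $B>0$. Subscripts indicate the arguments being differentiated.
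\end{assumption}

\begin{assumption}\label{asp:target}
The target satisfies $\log p\in C^3$, $\|\nabla^2\log p\|\le L$ and $\|\nabla^3\log p\|\le M$.
\end{assumption}

\begin{assumption}\label{asp:nn}
The first and second $\phi$-derivatives of $\mu$ and $\sigma$ have norm at most $G(1+\|z\|)$, where $G\ge1$. Every coordinate of $\sigma$ is at least $L^{-1/2}$.
\end{assumption}

\begin{assumption}\label{asp:moment}
The fourth moments satisfy $\E\|z\|^4\lesssim d_z^2$ and $\E\|x\|^4\le s^4$.
\end{assumption}

Fix any zero $x^*$ of $s_p$.\footnote{One exists. By Assumption~\ref{asp:target}, $p\ge e^{-L/2}p(y)$ on half of the unit ball about any point $y$. Since $p$ is integrable, it vanishes at infinity and so attains a maximum.}
Put $C^2=L^4(s^4+\|x^*\|^4)$ and $\cL_0=\cL(\phi_0)-\inf\cL$.
The published rate is governed by the two expressions
\begin{align}
L_\phi&=B^2G^2d_z\log d\,\big[(1\vee L)^3+Ld+M^2+C\big],\\
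\Sigma_0&=B^4G^2d_z\log d\,\big[L^3d+L^2d^2+C^2\big].\label{eq:sigma0}
\end{align}

Our proof uses three scales.
They bound, respectively, the derivatives of $x$, the size of $f$, and the second derivative of $f$ relative to $a^2$:
\begin{equation}
a=G(1+\|z\|)(1+\|\xi\|_\infty),\quad
R=L(s+\|x^*\|)+2\sqrt{Ld},\quad
K=2R+M+2L+2L^{3/2}.
\end{equation}

\begin{proposition}\label{prop:moments}
For every $\phi$ we have $\|f\|_{L^4}\le R$. Also, $A:=\|a\|_{L^4}$ satisfies $A^2\lesssim G^2d_z\log d$.
\end{proposition}

Two differentiations take $f$ from scale $R$ to scale $Ka^2$.
This suggests charging $\sqrt{K/R}\,a$ for each one, and the next proposition shows that this charge covers every derivative that occurs.
It is the only derivative estimate in the proof.

\begin{proposition}\label{prop:key}
Let $\rho=\|f\|+R$ and $b=\sqrt{K/R}\,(a+a')$. For all $\phi,u,u'$,
\begin{equation}\label{eq:key}
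\|\nabla_\phi^jh\|\le B^2\rho\rho'\,(3b)^j,\qquad j=0,1,2.
\end{equation}
\end{proposition}

Taking expectations gives both hypotheses of the SGD analysis.

\begin{theorem}\label{thm:both}
The objective $\cL$ has a $\beta$-Lipschitz gradient, and both estimators in \eqref{eq:est} are unbiased with variance at most $V/N$, where
\begin{equation}\label{eq:betaV}
\beta=144\,B^2A^2RK,\qquad V=16\,B^2R^2\beta .
\end{equation}
\end{theorem}

\begin{theorem}[Convergence of KSIVI]\label{thm:main}
Suppose Assumptions~\ref{asp:kernel}--\ref{asp:moment} hold, and let $\varepsilon>0$.
Run SGD with either estimator and $\eta=\beta^{-1}\big(1+2V/(N\varepsilon^2)\big)^{-1}$.
Choose $\hat\phi$ uniformly from $\phi_0,\dots,\phi_{T-1}$.
Then $\E\|\nabla\cL(\hat\phi)\|\le\varepsilon$ whenever
\begin{equation}\label{eq:explicit}
T\ge\frac{4\beta\cL_0}{\varepsilon^2}\Big(1+\frac{2V}{N\varepsilon^2}\Big).
\end{equation}
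Moreover, $\beta\lesssim L_\phi$ and $\beta V\lesssim L_\phi\Sigma_0$, so it suffices that
\begin{equation}\label{eq:rate}
T\gtrsim\frac{L_\phi\cL_0}{\varepsilon^2}\Big(1+\frac{\Sigma_0}{N\varepsilon^2}\Big).
\end{equation}
This remains true when the term $L^3d$ is deleted from \eqref{eq:sigma0}.
\end{theorem}

Appendix~\ref{app:theory} proves these four statements.
Condition \eqref{eq:rate} is the rate of \citet[Theorem 4.8]{cheng2024}, and $\beta\lesssim L_\phi$ is their smoothness theorem.
The derivation of \eqref{eq:explicit} applies to any valid smoothness and variance constants.
Their convergence theorem is therefore also covered if $L_\phi$ and $\Sigma_0$ are read as the best such constants.

We do not claim that $V\lesssim\Sigma_0$.
In fact, the intermediate bound $\Var(\hat g)\lesssim\Sigma_0/N$ of \citet[Theorem 4.7]{cheng2024} can fail for sharply concentrated targets.
Appendix~\ref{app:var} gives an example and a corrected bound, neither of which is needed for Theorem~\ref{thm:main}.

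\section{Related Works}

The closest work is \citet{cheng2024}.
We keep their reduction to smoothness and variance, their envelope $a$, and the moment estimates in Proposition~\ref{prop:moments}.
A smoothness constant of product form, like our $\beta$, can also be read from their intermediate estimates before the final simplification.
Our contribution is the common multiplier in \eqref{eq:key}, together with the observation that it preserves the product $\beta V$ needed for the rate.
The extended version \citep{yu2026} retains the four assumptions and the plan of establishing smoothness and then variance, and adds statistical guarantees and a hierarchical variant.
Our detailed comparison is with Appendix A.2 of the conference paper, and we know of no shorter published proof.

The tools used here are classical.
Bounding the derivatives of a product by those of a product of exponentials is a finite-order form of Cauchy's method of majorants.
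Counting overlapping pairs to bound a variance goes back to \citet{hoeffding1948}.
The descent argument with a random output iterate is that of \citet{ghadimi2013}.

For location-scale families trained on the evidence lower bound, variance and smoothness were studied by \citet{domke2019,domke2020}, and convergence by \citet{domke2023} and \citet{kim2023}.
For particle descent on the KSD, \citet{korba2021} obtain regularity by differentiating the Stein kernel term by term.
Among later semi-implicit methods, \citet{pielok2025} compare the variances of kernelized score estimators, and \citet{wang2026} prove a stationarity bound for a different objective whose smoothness they assume.

\section{Conclusion}

The convergence rate of KSIVI follows from one pointwise bound on a product of three factors.
Once the factors share a derivative multiplier, smoothness and variance are two cases of the same moment inequality, and the standard descent argument finishes the proof.

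\section{Limitation}

We have kept the original assumptions, which are restrictive.
They are uniform in $\phi$ and require a fixed smooth kernel and a twice differentiable network.
The conclusion concerns stationarity and does not imply that the KSD is small.
We have not optimized the numerical constants.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:obj}}\label{app:obj}

\begin{proof}
Because $\sigma\ge L^{-1/2}$, the Gaussian densities $q_\phi(x|z)$ and their $x$-gradients are uniformly bounded.
We may thus differentiate $q_\phi(x)=\E_z\,q_\phi(x|z)$ under the expectation, which gives $s_{q_\phi}(x)=\E[-\xi/\sigma\mid x]$.
Hence $w_\phi=\E[k(\cdot,x)f]$, where the integrand has norm at most $B\|f\|$ and is integrable by Proposition~\ref{prop:moments}.
Therefore $\|w_\phi\|_\cH^2=\E\langle k(\cdot,x)f,k(\cdot,x')f'\rangle_\cH=\E h$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:theory}}\label{app:theory}

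\begin{proof}[Proof of Proposition~\ref{prop:moments}]
The score $s_p$ is $L$-Lipschitz and vanishes at $x^*$, so $\|f\|\le L\|x\|+L\|x^*\|+\sqrt L\|\xi\|$.
Since $\E\|\xi\|^4=d^2+2d\le16d^2$, Minkowski's inequality gives $\|f\|_{L^4}\le R$.

For the least even integer $r\ge4\vee\log d$, we have $\E\|\xi\|_\infty^r\le d\,(r-1)!!\le(e\sqrt r)^r$.
Thus $\E\|\xi\|_\infty^4\lesssim\log^2d$, and independence of $z$ and $\xi$ gives $A^4\lesssim G^4d_z^2\log^2d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Fix $\phi,u,u'$ and a unit vector $v$.
Dots and superscripts $(j)$ denote derivatives along $\phi+tv$ at $t=0$.
With $\kappa=k(x,x')$, we claim that
\begin{equation}\label{eq:factors}
|\kappa^{(j)}|\le B^2b^j,\qquad \|f^{(j)}\|\le\rho\,b^j,\qquad \|(f')^{(j)}\|\le\rho'b^j\qquad(j=0,1,2).
\end{equation}
Given this, the product rule writes the $j$th derivative of $h=\kappa\langle f,f'\rangle$ as a sum of $3^j$ terms, each at most $B^2\rho\rho'b^j$ in absolute value.
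The Hessian is symmetric, so the supremum over $v$ gives \eqref{eq:key}.

The case $j=0$ of \eqref{eq:factors} holds because $\kappa^2\le k(x,x)k(x',x')\le B^4$ and $\|f\|\le\rho$.
For the other cases, Assumption~\ref{asp:nn} gives $\|\dot x\|,\|\ddot x\|\le a$ and $a\ge1$.
By symmetry of $k$, the bound $B^2$ also applies to $\nabla_2k$ and $\nabla_{22}k$.
The chain rule and $K/R\ge2$ yield
\[
|\dot\kappa|\le B^2(a+a')\le B^2b,\qquad
|\ddot\kappa|\le B^2\big[(a+a')^2+(a+a')\big]\le B^2b^2 .
\]
For the residual,
\[
\dot f=\nabla s_p(x)\dot x-\frac{\xi\odot\dot\sigma}{\sigma^2},\qquad
\ddot f=\nabla^2s_p(x)[\dot x,\dot x]+\nabla s_p(x)\ddot x-\frac{\xi\odot\ddot\sigma}{\sigma^2}+\frac{2\,\xi\odot\dot\sigma^2}{\sigma^3}.
\]
Using $1/\sigma\le\sqrt L$ and $KR\ge2L^{3/2}\cdot2L^{1/2}=4L^2$, we obtain
\begin{equation}\label{eq:fdot}
\|\dot f\|\le2La\le\sqrt{KR}\,a\le Rb,\qquad
\|\ddot f\|\le(M+2L+2L^{3/2})\,a^2\le Ka^2\le Rb^2 .
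\end{equation}
Since $R\le\rho$, this proves \eqref{eq:factors} for $f$. The same argument applies to $f'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:both}]
Proposition~\ref{prop:moments} gives $\|\rho\|_{L^4}\le2R$.
The pairs $(\rho,a)$ and $(\rho',a')$ are i.i.d., and $(a+a')^2\le2a^2+2a'^2$.
By Cauchy--Schwarz,
\begin{equation}\label{eq:one}
\E\big[(\rho\rho')^nb^2\big]\le\frac{4K}R\,\E[\rho^na^2]\,\E[\rho^n]\le\frac{4K}R\,A^2(2R)^{2n},\qquad n=1,2 .
\end{equation}
Combined with \eqref{eq:key}, the cases $n=1$ and $n=2$ give
\begin{equation}\label{eq:two}
\E\|\nabla_\phi^2h\|\le\beta,\qquad \E\|\nabla_\phi h\|^2\le4B^2R^2\beta=V/4 .
\end{equation}

On the unit ball about any $\phi$, the bound $\|\dot f\|\le2La$ shows that $\rho$ is at most $\rho(\phi)+2La$, which has a finite fourth moment.
Putting this envelope in place of $\rho$ in \eqref{eq:key}, and arguing as in \eqref{eq:one}, dominates $h$ and its first two derivatives on the ball by an integrable variable.
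So $\cL=\E h$ may be differentiated twice under the expectation.
It follows that $\|\nabla^2\cL\|\le\beta$ and that both estimators are unbiased.

Each estimator averages copies of $\nabla_\phi h$ indexed by pairs of samples.
The fraction of pairs that share a sample with a given pair, itself included, is $(2N-1)/N^2$ for the vanilla estimator and $(2N-3)/\binom N2$ for the U-statistic.
Both fractions are at most $4/N$.
In the expansion of $\Var(\hat g)$, disjoint pairs have zero covariance, and every other covariance is at most $\E\|\nabla_\phi h\|^2$.
By \eqref{eq:two}, $\Var(\hat g)\le V/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Smoothness gives $\cL(\phi_{t+1})\le\cL(\phi_t)-\eta\langle\nabla\cL(\phi_t),\hat g_t\rangle+\frac12\beta\eta^2\|\hat g_t\|^2$.
By Theorem~\ref{thm:both} and $\eta\le1/\beta$,
\[
\E\cL(\phi_{t+1})\le\E\cL(\phi_t)-\frac\eta2\,\E\|\nabla\cL(\phi_t)\|^2+\frac{\beta\eta^2V}{2N}.
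\]
Summing over $t<T$, we find
\[
\E\|\nabla\cL(\hat\phi)\|^2\le\frac{2\cL_0}{\eta T}+\frac{\beta\eta V}N .
\]
The first term is at most $\varepsilon^2/2$ by \eqref{eq:explicit}, and the second is at most $\varepsilon^2/2$ by the choice of $\eta$.
Jensen's inequality gives $\E\|\nabla\cL(\hat\phi)\|\le\varepsilon$.

It remains to compare constants.
By definition, $R^2\lesssim C+Ld$ and $K^2\lesssim(1\vee L)^3+Ld+M^2+C$.
With Proposition~\ref{prop:moments}, these give $B^2A^2K^2\lesssim L_\phi$ and $B^4A^2R^4\lesssim\Sigma_0$, the latter without using the term $L^3d$.
Since $R\le K$, \eqref{eq:betaV} yields
\[
\beta\lesssim B^2A^2K^2\lesssim L_\phi,\qquad
\beta V=16B^2R^2\beta^2\lesssim(B^2A^2K^2)(B^4A^2R^4)\lesssim L_\phi\Sigma_0 .
\]
Thus \eqref{eq:rate}, with a large enough absolute constant, implies \eqref{eq:explicit}.
\end{proof}

\section{Remark on the Published Variance Bound}\label{app:var}

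\paragraph{A corrected bound}
For $j\le1$, the proof of Proposition~\ref{prop:key} works equally well with $b=(1+2L/R)(a+a')$, by the first inequality in \eqref{eq:fdot}.
With this multiplier, the proof of Theorem~\ref{thm:both} gives
\[
N\,\Var(\hat g)\lesssim B^4A^2R^2(R+L)^2\lesssim B^4G^2d_z\log d\,\big[L^3d+L^2d^2+C^2+L^2C\big].
\]
This is \citet[Theorem 4.7]{cheng2024} with the additional term $L^2C$.
The corresponding term is present in the penultimate display of their proof and absent from the last.
It is absorbed by the other terms if $L\lesssim d$ or $s+\|x^*\|\gtrsim1$, but it cannot simply be dropped in general.

\paragraph{An example}
Take $d=2$, $z\sim\mathcal N(0,1)$, $\phi\in\R$, $L\ge1$ and $\tau=L^{-1/4}$. Let
\[
p=\mathcal N(0,I/L),\quad k(x,y)=e^{-\|x-y\|^2/2},\quad
\sigma\equiv L^{-1/2}(1,1),\quad
\mu=\tau\big(z+\sin(\phi/\sqrt\tau)\big)(1,0).
\]
The assumptions hold with $B=G=1$, $M=0$, $x^*=0$ and $s=5\tau$, so $\Sigma_0\lesssim L^3$.
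Here $f=-L\mu$, and $x-x'$ does not depend on $\phi$.
At $\phi=0$, therefore,
\[
\partial_\phi h=L^2\tau^{3/2}\,k(x,x')(z+z')=L^{13/8}\,k(x,x')(z+z').
\]
As $L\to\infty$, the factor $k(x,x')\in[0,1]$ tends to $1$ pointwise.
For fixed $N$, dominated convergence shows that $NL^{-13/4}\Var(\hat g)$ tends to $2$ for the vanilla estimator and to $4$ for the U-statistic.
Hence $N\,\Var(\hat g)/\Sigma_0\to\infty$.
The rate \eqref{eq:rate} still holds for this family, since its proof needs only $\beta\lesssim L_\phi$ and $\beta V\lesssim L_\phi\Sigma_0$.

\end{document}
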